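Claude

*Autonomous unpublished manuscript*

*Article*

# Nearly Linear-Time Solutions of Bounded Linear Programs up to Relative Perturbations of the Data, with Applications to Discretized Robust Bottleneck Problems and Zero-Sum Games

**Abstract:** Discretizing a robust continuous-time linear programming problem leads to a large linear program with constraints $Bz\le c+Kz$, where $B,K\ge0$. We study all programs of this form that have a nonnegative objective, $c>0$ and bounds $0\le z\le u$. A deterministic procedure finds a feasible solution whose value is at least $1-\epsilon$ times the optimal value of the program with $(1+\epsilon)B$ in place of $B$. It uses $O(N\epsilon^{-4}\log^5(NW/\epsilon))$ arithmetic operations, where $N$ is the size and $W$ is the width. The signs of $B-K$ are arbitrary. We deduce that acyclic programs with $D$ stages can be approximated in nearly linear time, with polynomial dependence on $D$. Two-player zero-sum games in extensive form with perfect recall and payoffs in $[0,1]$ can be solved to accuracy $\epsilon$ in $O(N\epsilon^{-4}\log^{14}(N/\epsilon))$ operations, whatever their depth. For nonnegative data, the discretized robust problem can be approximated in nearly linear time for all uncertainty budgets, with polynomial dependence on its growth exponent.

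**Keywords:** continuous-time linear programming; robust optimization; nearly linear time; width independence; backward error; extensive-form games

**MSC:** 90C05; 90C17; 68W25; 91A18

## 1. Introduction

In the bottleneck problem of Bellman [1], present activities are limited by the capacity that earlier activities have built. Tyndall [2] and Levinson [3] developed its duality theory in the form

$$
\begin{aligned}
\max\quad&\int_0^Ta(t)^\top z(t)\,dt\\
\text{subject to}\quad&B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds,\qquad z(t)\ge0,
\end{aligned}
$$

where $B$ and $K$ are nonnegative matrices. Wu treated uncertain data, first with intervals [4] and then with the budgets of Bertsimas and Sim [5,6]. His method replaces the problem by a finite linear program. The concluding section of [5] identifies the cost of solving that program as the main practical obstacle. Specialized algorithms are available for separated problems [7–9], but they do not cover general time-dependent kernels.

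We therefore study the following finite problems, indexed by $\theta\ge1$:

$$
(\mathrm{BP}_\theta)\qquad V(\theta)=\max\{a^\top z:\ \theta Bz\le c+Kz,\ 0\le z\le u\}.
$$

Here $a,B,K\ge0$ and $c,u>0$. The *size* $N$ is the number of rows and columns plus the number of nonzero entries of $B$ and $K$. The *width* is

$$
W=\max\Big\{1,\ \max_i\frac{(Bu+Ku)_i}{c_i}\Big\}.
$$

In the continuous-time problem, the width can grow exponentially with the horizon.

When $K=0$, this is a packing problem. Luby and Nisan [10] showed that packing problems can be approximated in nearly linear time, independently of the width. Young [11] obtained such bounds for mixed packing and covering and for facility location. For pure packing, the best known running time is $\widetilde O(N/\epsilon)$ [12,13]. These results rely on special sign patterns. When a row contains both signs, the general bounds for first-order and multiplicative weights methods are polynomial in a width parameter [14,15]. Interior-point methods achieve nearly or almost linear time in special cases, such as tall dense programs [16] and minimum-cost flows [17].

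Our main result, Theorem 1, requires no sign pattern. It finds a feasible solution of $(\mathrm{BP}_1)$ with

$$
a^\top z\ge(1-\epsilon)V(1+\epsilon)
$$

in $O(N\epsilon^{-4}\log^5(NW/\epsilon))$ operations. The accuracy is thus a componentwise backward error, in the sense of Oettli and Prager [18]. There are four consequences.

- Every system $Az\le b$, $0\le z\le u$, can either be declared infeasible or be solved up to a residual $\epsilon(|A|z+|b|)+\delta\mathbf 1$. The time is nearly linear, and $u$, $1/\delta$ and the magnitudes of the data enter only through logarithms (Corollary 1).
- An acyclic problem with nonnegative data and $D$ stages, in which every activity has an input, can be approximated within a factor $1-\epsilon$ in $O(ND^9\epsilon^{-4}\log^5(N/\epsilon))$ operations (Theorem 2).
- A two-player zero-sum game with perfect recall, $N$ nodes and payoffs in $[0,1]$ can be solved to accuracy $\epsilon$ in $O(N\epsilon^{-4}\log^{14}(N/\epsilon))$ operations (Theorem 3). In the worst case, the known bounds for regret minimization and smoothing require a number of tree traversals that is polynomial in the number of information sets [19–21].
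- Under assumptions (A1)–(A3) below, the discretization problem of [5] can be solved in nearly linear time, with relative error $\epsilon$ and an additive error that enters only logarithmically. The dependence on the growth exponent is polynomial, and the budgets are arbitrary (Theorem 4).

To our knowledge, bounds of this generality were not previously known. Throughout, time means the number of arithmetic operations and comparisons on real numbers, and $0<\epsilon\le1/2$.

The procedure adjusts one activity at a time. Each activity receives a small subsidy proportional to the number of entries in its column. As a result, every adjustment lowers a potential function by enough to pay for its own execution, and also for the price changes that it causes elsewhere.

Several ingredients have precedents. Logarithmic objectives go back to Eisenberg and Gale [22]. Power penalties and local multiplicative adjustments were used for positive programs in [23,24], and lazy updates were used in [11]. Charging many cheap steps to a logarithmic potential is central to [17].

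In Section 2, we recall the robust problem and its discretization. In Section 3, we formulate a penalized problem, and in Section 4 we bound the error at its approximately stationary points. Section 5 gives the computational procedure and the main theorem. Section 6 treats multi-stage problems and games. Section 7 returns to the robust problem.

## 2. Robust Continuous-Time Linear Programming Problems

For a nonnegative vector $y$ and an integer $\gamma\ge0$, write $\operatorname{top}_\gamma(y)=\max_{|S|\le\gamma}\sum_{j\in S}y_j$. Linear programming duality gives [6]

$$
\operatorname{top}_\gamma(y)=\min\Big\{\gamma\pi+\sum_j\pi_j:\ \pi+\pi_j\ge y_j,\ \pi\ge0,\ \pi_j\ge0\Big\}.\tag{1}
$$

The minimum is attained with all variables at most $\max_jy_j$.

The problem in [5] has $p$ constraints and $q$ activities. Its coefficients have nominal values $a^{(0)},B^{(0)},K^{(0)}$ and maximal deviations $\hat a,\hat B,\hat K$. Integer budgets $\gamma^{(a)},\gamma_i^{(B)},\gamma_i^{(K)}\le q$ limit how many activities deviate in the objective and in each row.

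Divide $[0,T]$ into $n$ subintervals of lengths $h_1,\dots,h_n$. On each cell, replace $a^{(0)}$, $K^{(0)}$ and the worst-case right-hand side by their infima $a_{lj}$, $K_{lkij}$ and $c_{li}$. Replace $B^{(0)}$ and the deviations by their suprema $B_{lij}$, $\hat a_{lj}$, $\hat B_{lij}$ and $\hat K_{lkij}$. Define

$$
\begin{aligned}
f(z)&=\sum_{l,j}h_la_{lj}z_{lj}-\operatorname{top}_{\gamma^{(a)}}\Big(\Big(\sum_lh_l\hat a_{lj}z_{lj}\Big)_j\Big),\\
\mathcal B_{li}(z)&=\sum_jB_{lij}z_{lj}+\operatorname{top}_{\gamma_i^{(B)}}\big((\hat B_{lij}z_{lj})_j\big),\\
\mathcal K_{li}(z)&=\sum_{k<l}\sum_jh_kK_{lkij}z_{kj}-\operatorname{top}_{\gamma_i^{(K)}}\Big(\Big(\sum_{k<l}h_k\hat K_{lkij}z_{kj}\Big)_j\Big).
\end{aligned}
$$

After its auxiliary variables are eliminated by (1), the discretization problem of [5] is

$$
(\mathrm P_n)\qquad\max f(z)\quad\text{subject to}\quad\mathcal B_{li}(z)\le c_{li}+\mathcal K_{li}(z)\ \text{ for all }l,i,\qquad z\ge0.
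$$

Its feasible solutions give feasible step functions for the continuous-time problem ([5], Proposition 6). We make the following assumptions on the discretized data.

**(A1)** All data are nonnegative, and $\hat a\le a$, $\hat B\le B$, $\hat K\le K$ entrywise.

**(A2)** For each $l,j$, some $B_{lij}$ is positive. Every positive $B_{lij}$ lies in $[\sigma,\bar\sigma]$, where $\sigma>0$.

**(A3)** We have $c_{li}\le\zeta$, $a_{lj}\le\tau$ and $\sum_jK_{lkij}\le\phi$, where $\zeta,\tau>0$.

We call $\lambda=\phi T/\sigma$ the *growth exponent*.

## 3. Formulation of the Penalized Problem

We first consider a normalized system $Bz\le\mathbf 1+Kz$ of size $N$, where $B,K\ge0$. Let $N_j$ be the total number of nonzero entries of $B$ and $K$ in column $j$. Assume the following.

**(N1)** No row of $B$ is zero. All row sums of $B$ and of $K$ are at most $W$, where $W\ge1$.

**(N2)** For each column $j$, one of the rows reads $z_j\le1$.

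**(N3)** Numbers $\omega>0$ and $\beta_j\ge\omega N_j$ are given, with $\beta=\sum_j\beta_j\le1/2$.

Fix the parameters

$$
\Lambda=\Big\lceil\log_2\frac{32NW}{\epsilon^2}\Big\rceil,\qquad r=1+\Big\lceil\frac{4\Lambda}{\epsilon}\Big\rceil,\qquad\mu=\frac1{30r},\qquad\xi=\frac{\mu}{4r},\qquad\eta=\ln(1+\xi).
$$

For $z>0$, define the demand, supply, load and penalty of row $i$ by

$$
d_i=(Bz)_i,\qquad s_i=1+(Kz)_i,\qquad x_i=d_i/s_i,\qquad\psi_i=s_ix_i^r.
$$

Put $\Psi=\sum_i\psi_i$. The potential to be decreased is

$$
F(z)=\Psi(z)-\sum_j\beta_j\ln z_j.
$$

Each row has a buying price $w_i=\partial\psi_i/\partial d_i$ and a selling price $v_i=-\partial\psi_i/\partial s_i$. They satisfy

$$
w_i=rx_i^{r-1},\qquad v_i=(r-1)x_i^r,\qquad w_id_i=r\psi_i,\qquad v_is_i=(r-1)\psi_i.\tag{2}
$$

The *payment* of a nonzero entry $B_{ij}$ is $w_iB_{ij}z_j$, and that of a nonzero entry $K_{ij}$ is $v_iK_{ij}z_j$. Define the cost, revenue and turnover of column $j$ by

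$$
C_j=z_j(B^\top w)_j,\qquad R_j=\beta_j+z_j(K^\top v)_j,\qquad M_j=C_j+R_j.
$$

Then

$$
\frac{\partial F}{\partial\ln z_j}=C_j-R_j,\qquad M_j\ge\beta_j\ge\omega N_j.\tag{3}
$$

**Lemma 1.** *We have $F(z)\ge0$ for all $z>0$. At $z^0=\mathbf 1/(2W)$, we have $F(z^0)\le1+\ln(2W)$.*

**Proof.** By (N2), $F(z)\ge\sum_j(z_j^r-\beta_j\ln z_j)$, and each summand is nonnegative. At $z^0$, we have $d_i\le1/2$ and $s_i\ge1$. Hence $\Psi\le N2^{-r}\le1$, which gives the second assertion. □

A *step* on column $j$ divides $z_j$ by $1+\xi$ if $C_j>R_j$, and multiplies it by $1+\xi$ otherwise. The next lemma compares the gain from a step with the disturbance that it causes.

**Lemma 2.** *Suppose that $|C_j-R_j|\ge2\mu M_j$. A step on column $j$ has the following properties, where $M_j$ is evaluated before the step.*

(i) *It decreases $F$ by at least $\eta\mu M_j$.*

(ii) *The absolute changes of the payments of all entries outside column $j$ sum to at most $4r\eta M_j$.*

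**Proof.** Replace $z_j$ by $e^tz_j$, where $|t|\le\eta$. Each $d_i$ and each $s_i$ changes by a factor between $1$ and $e^t$. Thus $x_i$ changes by a factor in $[e^{-|t|},e^{|t|}]$. Since $(r+1)\eta\le\mu/2$, we obtain

$$
|C_j(t)-C_j|\le\mu C_j,\qquad|R_j(t)-R_j|\le\mu R_j.\tag{4}
$$

Consequently, $C_j(t)-R_j(t)$ keeps its sign and has absolute value at least $\mu M_j$. Integrating (3) proves (i).

For (ii), let a prime denote differentiation in $t$. The payments in row $i$ outside column $j$ change only through the prices. Their total rate of change is at most

$$
d_i|w_i'|+s_i|v_i'|=2r(r-1)\psi_i\,|(\ln x_i)'|\le2r(r-1)\psi_i\Big(\frac{B_{ij}z_j}{d_i}+\frac{K_{ij}z_j}{s_i}\Big),
$$

with all quantities evaluated at $t$. By (2), this is at most $2r(w_iB_{ij}z_j+v_iK_{ij}z_j)$. Summing over $i$ and using (4) gives at most $2rM_j(t)\le4rM_j$. Integration proves (ii). □

## 4. The Error Bound

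We call $z>0$ *balanced* when $|C_j-R_j|\le6\mu M_j$ for every $j$.

**Proposition 1.** *A balanced vector $z$ has the following properties.*

(i) *$Bz\le\mathbf 1+Kz$.*

(ii) *Every $z^*\ge0$ with $(1+\epsilon)Bz^*\le\mathbf 1+Kz^*$ satisfies*

$$
\sum_j\beta_j\frac{z_j^*}{z_j}\le\beta+\frac\epsilon4.
$$

**Proof.** Put $\rho=1+1/(2r)$. Since $(1+6\mu)/(1-6\mu)\le\rho$, balance gives $C_j\le\rho R_j$ and $R_j\le\rho C_j$. By (2),

$$
\sum_jC_j=r\Psi,\qquad\sum_jR_j=\beta+(r-1)\Psi-\sum_iv_i.
$$

Sum the inequalities $C_j/\rho\le R_j$ and use $r/\rho\ge r-1/2$. This yields

$$
\frac\Psi2+\sum_iv_i\le\beta.\tag{5}
$$

In particular, $x_i^r\le\psi_i\le\Psi\le1$, which proves (i).

For (ii), multiply $R_j\le\rho C_j$ by $z_j^*/z_j$ and sum over $j$. The constraints on $z^*$ give

$$
\sum_j\beta_j\frac{z_j^*}{z_j}\le\rho\,w^\top Bz^*-v^\top Kz^*\le\sum_iv_i+\sum_i\big(\rho w_i-(1+\epsilon)v_i\big)(Bz^*)_i.\tag{6}
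$$

The first sum on the right is at most $\beta$ by (5). In the second sum,

$$
\rho w_i-(1+\epsilon)v_i=x_i^{r-1}\Big(r+\tfrac12-(1+\epsilon)(r-1)x_i\Big).
$$

Since $r-1\ge6/\epsilon$, this coefficient can be positive only when

$$
x_i<\frac{1+\epsilon/4}{1+\epsilon}\le1-\frac\epsilon2.
$$

Put $y=\epsilon(r-1)/4$, so that $y\ge\Lambda$. Every coefficient is therefore at most $2re^{-2y}$. Moreover, $r=1+4y/\epsilon\le(4/\epsilon)e^y$.

Assumption (N2) gives $z^*\le\mathbf 1$, and hence $(Bz^*)_i\le W$. The second sum in (6) is thus at most $(8NW/\epsilon)e^{-y}\le\epsilon/4$. □

## 5. Computational Procedure

One step can change a price that is paid by many columns, so we cannot afford to keep all payments exact. Instead, each entry stores an approximation of its payment. To *refresh* an entry is to store its exact current payment. Let $\tilde C_j$ and $\tilde R_j$ be the cost and revenue computed from the stored payments. Call column $j$ *active* when

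$$
|\tilde C_j-\tilde R_j|>4\mu(\tilde C_j+\tilde R_j).
$$

- **Step 1.** Set $z=z^0$. Compute all demands, supplies and prices, and refresh every entry.
- **Step 2.** If no column is active, return $z$. Otherwise, choose any active column $j$.
- **Step 3.** Divide $z_j$ by $1+\xi$ if $\tilde C_j>\tilde R_j$, and multiply it by $1+\xi$ otherwise. Update $d_i,s_i,w_i,v_i$ in the rows meeting column $j$. Refresh all entries of column $j$.
- **Step 4.** Refresh every entry whose stored payment differs from its true payment by more than $\mu\omega$. Go to Step 2.

**Proposition 2.** *Under (N1)–(N3), the procedure returns a balanced vector. It can be implemented with $O(N\Lambda+r^3\Lambda^2/\omega)$ operations.*

**Proof.** Whenever Step 2 is reached,

$$
|\tilde C_j-C_j|+|\tilde R_j-R_j|\le\mu\omega N_j\le\mu M_j.
$$

An inactive column therefore satisfies $|C_j-R_j|\le4\mu(1+\mu)M_j+\mu M_j\le6\mu M_j$. Hence any returned vector is balanced.

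An active column satisfies $|\tilde C_j-\tilde R_j|>4\mu(1-\mu)M_j\ge3\mu M_j$. Thus $C_j-R_j$ has the same sign as $\tilde C_j-\tilde R_j$ and absolute value at least $2\mu M_j$. Lemma 2 applies to every execution of Step 3. Together with Lemma 1, it gives

$$
\sum_{\text{steps}}M_j\le\frac{F(z^0)}{\eta\mu}=O(r^3\Lambda).\tag{7}
$$

By (3), the procedure terminates, and the total number of refreshes in Step 3 is $O(r^3\Lambda/\omega)$.

Consider an entry refreshed in Step 4. Since its previous refresh, its payment has changed by more than $\mu\omega$. All of that change was caused by steps on other columns, because a step on its own column would have refreshed it. By Lemma 2(ii) and (7), the number of refreshes in Step 4 is at most

$$
\frac{4r\eta}{\mu\omega}\sum_{\text{steps}}M_j\le\frac{4rF(z^0)}{\mu^2\omega}=O(r^3\Lambda/\omega).
$$

It remains to locate these entries efficiently. Between two refreshes of an entry $B_{ij}$, the number $B_{ij}z_j$ is constant. The entry is therefore accurate exactly when $w_i$ lies in a known interval. For each row, keep the lower endpoints of these intervals in a max-heap and the upper endpoints in a min-heap. Do the same for the entries of $K$ and the price $v_i$.

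After Step 3, inspect the heaps of the at most $N_j$ rows whose prices may have changed. Each inaccurate entry is found and refreshed in $O(\log N)$ operations. A refresh changes no price. It updates one of $\tilde C_j,\tilde R_j$ and the list of active columns in constant time. Finally, a price is computed in $O(\log r)$ operations by repeated squaring. Since $\log N+\log r=O(\Lambda)$, the bound follows. □

**Theorem 1.** *Let $a,B,K\ge0$ and $c,u>0$. A deterministic procedure finds a feasible solution $z$ of $(\mathrm{BP}_1)$ with*

$$
a^\top z\ge(1-\epsilon)V(1+\epsilon)
$$

*in $O(N\epsilon^{-4}\log^5(NW/\epsilon))$ operations.*

**Proof.** We may assume that $a\ne0$. Write $V=V(1+\epsilon)$, $\epsilon_1=\epsilon/5$ and $\theta=1+\epsilon_1$. The vector $u/(2W)$ is feasible for $(\mathrm{BP}_{1+\epsilon})$. Hence

$$
c_0:=\frac{\epsilon_1a^\top u}{2W}\le\epsilon_1V.
$$

Add a variable $z_0$ with bound $u_0=a^\top u$, and add the row $z_0\le c_0+a^\top z$. Include all bounds $z_j\le u_j$ as rows. Delete the rows with zero left-hand side. Scale the variables by their bounds and the rows by their constant terms. The resulting system has size $N'=O(N)$ and satisfies (N1) and (N2) with $10W/\epsilon$ in place of $W$.

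Take

$$
\omega=\frac{\epsilon_1}{4N'},\qquad\beta_0=\frac14+\omega N_0,\qquad\beta_j=\omega N_j\quad(j\ne0).
$$

Then $\beta\le(1+\epsilon_1)/4$, so (N3) holds. Run the procedure with accuracy $\epsilon_1$. Proposition 2 gives the stated running time, and Proposition 1(i) gives feasibility.

Let $\bar z$ be optimal for $(\mathrm{BP}_{1+\epsilon})$. In the original units, put $z^*=\bar z/\theta$ and $z_0^*=V/\theta^2$. This vector satisfies every row of the enlarged system with its left-hand side multiplied by $\theta$. Proposition 1(ii) yields $z_0^*/z_0\le1+2\epsilon_1$. Therefore

$$
a^\top z\ge z_0-c_0\ge\frac{V}{(1+\epsilon_1)^4}-\epsilon_1V\ge(1-\epsilon)V.\qquad\square
$$

**Corollary 1.** *Let $A$ and $b$ have arbitrary signs, and let $u>0$ and $\delta>0$. Let $N$ be the size of $A$, and put $W=1+\||A|u+|b|\|_\infty/\delta$. In $O(N\epsilon^{-4}\log^5(NW/\epsilon))$ operations, one can either correctly conclude that the system $Az\le b$, $0\le z\le u$, is infeasible, or find $z$ with*

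$$
0\le z\le u,\qquad Az\le b+\epsilon(|A|z+|b|)+\delta\mathbf 1.
$$

**Proof.** Write $A=A^+-A^-$ and $b=b^+-b^-$ in terms of positive and negative parts. Apply Theorem 1 to the maximization of $y$ subject to

$$
A^+z+b^-y\le\delta\mathbf 1+(1+\epsilon)(b^++A^-z),\qquad0\le z\le u,\quad0\le y\le1.
$$

If the given system is feasible, then $V(1+\epsilon)=1$. Thus an output with $y<1-\epsilon$ proves infeasibility. Otherwise,

$$
Az-b\le\delta\mathbf 1+\epsilon(b^++A^-z)+\epsilon b^-,
$$

as required. □

**Remark 1.** For an arbitrary program, $V(1+\epsilon)$ may be much smaller than $V(1)$. A long chain of rows $z_{j+1}\le\delta+z_j$ with small $\delta$ is an example. To approximate $V(1)$ itself, we need a sensitivity bound. The next two sections supply such bounds.

## 6. Multi-Stage Problems and Zero-Sum Games

A system $Bz\le c+Kz$ has $D$ *stages* when its columns are assigned levels $\ell(j)\in\{1,\dots,D\}$ such that

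$$
K_{ij}>0\ \text{ and }\ B_{ij'}>0\quad\Longrightarrow\quad\ell(j)<\ell(j').
$$

**Theorem 2.** *Let $a,c,B,K\ge0$. Suppose that the system has $D$ stages and that no column of $B$ is zero. A feasible solution of*

$$
\max\{a^\top z:\ Bz\le c+Kz,\ z\ge0\}
$$

*with at least $1-\epsilon$ times the optimal value can be found in $O(ND^9\epsilon^{-4}\log^5(N/\epsilon))$ operations.*

**Proof.** In order of increasing level, compute

$$
u_j=\min_{i:\,B_{ij}>0}\frac{\bar s_i}{B_{ij}},\qquad\bar s=c+Ku.
$$

This takes linear time. By induction on the level, every feasible $z$ satisfies $z\le u$. Delete the columns with $u_j=0$, and then delete the rows whose left-hand side is zero. For the remaining rows, $\bar s_i>0$ and $(Bu)_i\le N\bar s_i$.

Let $k_i$ be the least level of a column with $B_{ij}>0$. Every column with $K_{ij}>0$ has level at most $k_i-1$. Put $z_j^\circ=(2N)^{-\ell(j)}u_j$. Its slack $s^\circ=c+Kz^\circ-Bz^\circ$ satisfies

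$$
s_i^\circ\ge(2N)^{1-k_i}\bar s_i-N(2N)^{-k_i}\bar s_i\ge(2N)^{-D}\bar s_i.
$$

Set $\epsilon_1=\epsilon/(D+2)$ and $\theta=1+\epsilon_1$. Apply Theorem 1 with accuracy $\epsilon_1$, bounds $u$ and right-hand side

$$
c'=(1-\epsilon_1)c+\epsilon_1s^\circ>0.
$$

The width is at most $(N+1)(2N)^D/\epsilon_1$, which gives the stated running time. If $z'$ is the output, then $z'+\epsilon_1z^\circ$ is feasible for the original problem. We return this vector.

Let $z^*$ be optimal, and put $\tilde z_j=(1-\epsilon_1)\theta^{-\ell(j)}z_j^*$. Then $\tilde z\le u$, and

$$
\theta(B\tilde z)_i\le(1-\epsilon_1)\theta^{1-k_i}(c+Kz^*)_i\le c_i'+(K\tilde z)_i.
$$

Thus $a^\top z'\ge(1-\epsilon_1)^2\theta^{-D}a^\top z^*\ge(1-\epsilon)a^\top z^*$. □

For games, we use two known results. The first is the sequence form [25]. In a two-player game with perfect recall and $N$ nodes, strategies are represented by polytopes $X$ and $Y$ of realization plans. A plan $x\in X$ is a nonnegative vector indexed by the first player's sequences, with

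$$
x_\varnothing=1,\qquad\sum_\alpha x_{H\alpha}=x_{\pi(H)}
$$

for every information set $H$ of that player. Here $\pi(H)$ is the sequence leading to $H$, and $\alpha$ ranges over the actions at $H$. The polytope $Y$ is defined similarly. The expected payoff is $x^\top Uy$, where $U$ has at most $N$ nonzero entries. If the payoffs are nonnegative, then $U\ge0$.

The second result is tree contraction [26,27]. A formula of size $N$ over a commutative semiring can be converted, in $O(N\log N)$ time, into an equivalent circuit with $O(N)$ binary gates and depth $O(\log N)$. The circuit uses only the two semiring operations.

**Theorem 3.** *Consider a finite two-player zero-sum game in extensive form with perfect recall, possibly with chance moves. Suppose that it has $N$ nodes and that the first player's payoffs lie in $[0,1]$. In $O(N\epsilon^{-4}\log^{14}(N/\epsilon))$ operations, one can find a behavior strategy for each player that guarantees the value of the game to within $\epsilon$.*

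**Proof.** Backward induction expresses $g\mapsto\max_{x\in X}g^\top x$ as a $(\max,+)$ formula of size $O(N)$. It similarly expresses $g\mapsto\min_{y\in Y}g^\top y$ as a $(\min,+)$ formula. Convert these into circuits $\mathcal C_1$ and $\mathcal C_2$ of size $O(N)$ and depth $O(\log N)$.

We describe the first player's strategies by flows in $\mathcal C_1$, following the idea of [28]. Direct arcs from each gate to its arguments, and add one arc entering the output node. Give every arc a nonnegative flow, with flow at most $1$ on the added arc. Impose the following rows.

- At a max gate, the sum of the two outgoing flows is at most the total incoming flow.
- At a sum gate, each outgoing flow is at most the total incoming flow.
- At the input for a sequence $\pi$, a variable $x_\pi\ge0$ is at most the total incoming flow.

Let $X'$ be the resulting set of vectors $x$. Evaluate $\mathcal C_1$ at some $g\ge0$, and weight the flow on each arc by the value of its head. At each gate, the outgoing weighted flow is at most the incoming weighted flow. Summing over the gates shows that $g^\top x$ is at most the output value. Equality is attained by making all rows tight and sending the flow at each max gate to a maximizing argument.

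Hence $X'$ and $X$ have the same support function on nonnegative vectors. Since $X'$ is compact, convex and downward closed in the nonnegative orthant,

$$
X'=\{x\ge0:\ x\le x'\text{ for some }x'\in X\}.
$$

Next, give each node of $\mathcal C_2$ a nonnegative variable. Bound each input variable by the corresponding entry of $U^\top x$. Bound a min gate by each of its arguments, and a sum gate by their sum. For fixed $x$, the largest feasible output is $\min_{y\in Y}x^\top Uy$.

Maximizing the output over all these rows therefore gives the value of the game. This program has size $O(N)$ and $O(\log N)$ stages, and every variable occurs on the left of a row. Theorem 2 finds, within the stated time, an $x\in X'$ for which $\min_{y\in Y}x^\top Uy$ is at least $1-\epsilon$ times the value.

To recover a strategy, compute from the leaves upward

$$
\hat x_\pi=\max\Big\{x_\pi,\ \max_{H:\,\pi(H)=\pi}\sum_\alpha\hat x_{H\alpha}\Big\}.
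$$

Every plan dominating $x$ also dominates $\hat x$, so $\hat x_\varnothing\le1$. At $H$, choose actions with probabilities proportional to $\hat x_{H\alpha}$, or arbitrarily if these all vanish. Induction from the root shows that the resulting plan dominates $\hat x$, and hence $x$. Since $U\ge0$, it has the required guarantee.

For the second player, exchange the roles and replace each payoff by one minus that payoff. □

## 7. Robust Solutions of the Discretization Problem

Problem $(\mathrm P_n)$ has $n$ periods, but its sensitivity can be bounded independently of $n$. By changing units, we assume in the lemmas and proofs below that $T=\sigma=\zeta=\tau=1$. Then $\phi=\lambda$.

Choosing which coefficients deviate turns the constraint $(l,i)$ into a family of *scenario rows*

$$
\sum_j\bar B_jz_{lj}\le c_{li}+\sum_{k<l}\sum_jh_k\bar K_{kj}z_{kj}.\tag{8}
$$

By (A1)–(A3), each $\bar B_j$ is zero or at least $1$. Also, $\bar K_{kj}\ge0$ and $\sum_j\bar K_{kj}\le\lambda$. Similarly, $f$ is the minimum of finitely many functions $\sum_{l,j}h_l\bar a_{lj}z_{lj}$ with $0\le\bar a_{lj}\le1$.

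For $\kappa\ge0$, put

$$
E_l(\kappa)=\prod_{k<l}(1+\kappa h_k)=1+\kappa\sum_{k<l}h_kE_k(\kappa)\le e^\kappa.\tag{9}
$$

By (A2) and induction on $l$, every feasible $z$ satisfies $z_{lj}\le E_l(\lambda)$. Write $V$ for the optimal value of $(\mathrm P_n)$.

**Lemma 3.** *For every $\nu>0$, there is a vector $\tilde z$ with entries in $[0,e^\lambda]$ such that*

$$
2^\nu\mathcal B_{li}(\tilde z)\le c_{li}+\mathcal K_{li}(\tilde z)\ \text{ for all }l,i,\qquad f(\tilde z)\ge V\Big(\frac{V}{2qe^{2\lambda}}\Big)^\nu.
$$

**Proof.** Let $z$ be optimal, write $E_l=E_l(2\lambda)$, and define

$$
\tilde z_{lj}=z_{lj}\Big(\frac{z_{lj}}{2E_l}\Big)^\nu\le z_{lj}.
$$

Fix a scenario row (8), and let $s$ be its right-hand side at $z$. If $\bar B_j>0$, then $z_{lj}\le s$. Consequently,

$$
2^\nu\sum_j\bar B_j\tilde z_{lj}\le s^{1+\nu}E_l^{-\nu}.
$$

Since $z_{kj}^{1+\nu}=\tilde z_{kj}(2E_k)^\nu$, Hölder's inequality gives

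$$
s^{1+\nu}\le\Big(c_{li}+\sum_{k<l}\sum_jh_k\bar K_{kj}\tilde z_{kj}\Big)\Big(c_{li}+2\sum_{k<l}\sum_jh_k\bar K_{kj}E_k\Big)^\nu.
$$

The last factor is at most $E_l^\nu$ by (9). This proves the constraints. For every scenario of the objective, Hölder's inequality likewise gives

$$
V^{1+\nu}\le\Big(\sum_{l,j}h_l\bar a_{lj}\tilde z_{lj}\Big)(2qe^{2\lambda})^\nu.\qquad\square
$$

**Lemma 4.** *Let $\delta_0>0$. Suppose that $z\ge0$ satisfies $\mathcal B_{li}(z)\le c_{li}+\delta_0+\mathcal K_{li}(z)$ for all $l,i$. Then*

$$
\hat z_{lj}=\max\{0,\ z_{lj}-\delta_0E_l(\lambda)\}
$$

*is feasible for $(\mathrm P_n)$, and $f(\hat z)\ge f(z)-qe^\lambda\delta_0$.*

**Proof.** Fix a scenario row. If its left-hand side vanishes at $\hat z$, the row holds. Otherwise, passing from $z$ to $\hat z$ has decreased the left-hand side by at least $\delta_0E_l(\lambda)$. By (9), the right-hand side has decreased by at most $\delta_0(E_l(\lambda)-1)$. Thus the row holds again. The objective bound follows from $\bar a_{lj}\le1$ and (9). □

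**Theorem 4.** *Assume (A1)–(A3), and let $0<\delta\le1/2$. Let $N$ be $n(p+q)$ plus the number of nonzero data entries of $(\mathrm P_n)$, and put*

$$
L=\Big\lceil1+\frac{\phi T}{\sigma}+\ln\frac{N\bar\sigma}{\sigma\epsilon\delta}\Big\rceil.
$$

*For any budgets, a deterministic procedure finds a feasible solution $\hat z$ of $(\mathrm P_n)$ with*

$$
f(\hat z)\ge(1-\epsilon)V(\mathrm P_n)-\delta\,\frac{T\tau\zeta}{\sigma}
$$

*in $O(NL^9\epsilon^{-4}\log^{10}N)$ operations.*

**Proof.** We first write $(\mathrm P_n)$ as a linear program without cancellation in $\mathcal K_{li}$ or $f$.

For fixed $l,i$, let $Y_j=\sum_{k<l}h_k\hat K_{lkij}z_{kj}$. Retain the $q'$ indices for which this linear form is not identically zero. Put $q''=\max\{0,q'-\gamma_i^{(K)}\}$. Then

$$
\mathcal K_{li}(z)=\sum_{k<l}\sum_jh_k(K_{lkij}-\hat K_{lkij})z_{kj}+\big(\text{sum of the }q''\text{ smallest }Y_j\big).\tag{10}
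$$

We represent the last sum by a sorting network, adapting the formulation of Goemans [29]. Batcher's network [30] has depth $O(\log^2q')$. Give each wire a nonnegative variable, and bound the $j$th input wire by $Y_j$. For a comparator with inputs $y',y''$ and outputs $y^-,y^+$, impose

$$
y^-\le y',\qquad y^-\le y'',\qquad y^-+y^+\le y'+y''.\tag{11}
$$

Replace the last sum in (10) by the sum of the first $q''$ output wires. Treat $f$ in the same way. Let $\Delta=O(\log^2N)$ bound the depths of all these networks.

Represent $\mathcal B_{li}$ using (1). That is, introduce rows $\hat B_{lij}z_{lj}\le\pi_{li}+\pi_{lij}$ for the nonzero $\hat B_{lij}$, and use

$$
\sum_jB_{lij}z_{lj}+\gamma_i^{(B)}\pi_{li}+\sum_j\pi_{lij}
$$

as the left-hand side of the main row $(l,i)$.

The resulting program has size $N'=O(N\log^2N)$. All its coefficients are nonnegative and at most $e^L$. Put $\delta_0=3^{-L}$, add $\delta_0/N'$ to every right-hand side, and bound every variable by $9^L$. This gives a problem $(\mathrm{BP}_1)$ with $\log W=O(L)$. Apply Theorem 1 with accuracy

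$$
\epsilon_1=\frac{\nu}{2(\Delta+3)},\qquad\text{where}\quad\nu=\frac{\epsilon}{8L}.
$$

The running time is $O(N'L^5\epsilon_1^{-4})$, which is the stated bound. Let $z$ be the vector of activities in the output, and let $\varphi$ be its objective value in the linear program.

*Feasibility.* In one network, mark the $q''$ inputs with the smallest $Y_j$. Propagate the marks as if marked wires carried $0$ and unmarked wires carried $1$. The marks arrive at the first $q''$ outputs. By (11), each comparator increases the sum of the marked variables by at most $\delta_0/N'$. The input rows and the rows representing (1) each contribute an error of at most the same amount. There are at most $N'$ rows, so

$$
\mathcal B_{li}(z)\le c_{li}+\delta_0+\mathcal K_{li}(z),\qquad f(z)\ge\varphi-\delta_0.
$$

Lemma 4 gives a feasible $\hat z$ with

$$
f(\hat z)\ge\varphi-(1+qe^\lambda)\delta_0\ge\varphi-\delta.\tag{12}
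$$

*Objective value.* If $V\le\delta$, the assertion follows from $f(\hat z)\ge0$. Otherwise, Lemma 3 gives $\tilde z$ with

$$
f(\tilde z)\ge Ve^{-2\nu L}\ge(1-\epsilon/4)V.
$$

Put $\theta=1+\epsilon_1$, so that $\theta^{\Delta+3}\le2^\nu$. Extend $\tilde z$ to the auxiliary variables as follows. Take $\theta$ times the minimizers in (1). Run each sorting network on its true inputs. Multiply the input wires by $\theta^{-1}$, and multiply the wires produced in layer $t$ by $\theta^{-t-1}$. All these values are at most $9^L$.

Every auxiliary row now holds with its left-hand side multiplied by $\theta$. The main rows do so as well, because

$$
\theta^2\mathcal B_{li}(\tilde z)\le\theta^{-\Delta-1}\big(c_{li}+\mathcal K_{li}(\tilde z)\big)\le c_{li}+\theta^{-\Delta-1}\mathcal K_{li}(\tilde z).
$$

The objective value of this extension is at least $\theta^{-\Delta-1}f(\tilde z)$. Theorem 1 therefore gives

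$$
\varphi\ge(1-\epsilon_1)^{\Delta+2}(1-\epsilon/4)V\ge(1-\epsilon)V.
$$

Combining this with (12) and restoring the original units proves the theorem. □

## 8. Conclusions

Nearly linear running time with only logarithmic dependence on the width does not require a packing or covering structure. It holds for every system of linear inequalities in bounded nonnegative variables, when accuracy is measured by the mixed relative and absolute residual of Corollary 1. With a sensitivity bound, this guarantee becomes an approximation of the original optimal value. We proved such bounds for multi-stage problems, for zero-sum games with perfect recall, and for the robust discretization problem under (A1)–(A3). In the last case, the cost per data entry is polynomial in the growth exponent $\phi T/\sigma$, although the solutions may grow exponentially in it.

The results have limitations. Theorem 4 concerns $(\mathrm P_n)$, and the discretization error must be estimated separately. The procedure is sequential. Its constants and exponents have not been optimized, and no numerical experiments are reported. It remains open whether the factor $\epsilon^{-4}$ can be reduced to the factor $\epsilon^{-1}$ known for packing problems.
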